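# Exact Fallback Leaks: The Bit Cost of Gated KV-Cache Certificates under Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified KV cache answers from quantized keys and pages in exact ones when its certificate fails. Probabilistic certificates need far fewer bits than deterministic ones, but they assume that queries are independent of the certificate's randomness, and free-running decoding breaks this assumption. We determine the cost of removing it, for stores that encode each key separately and whose reader has no clock and changes no state between page-ins. Let $d$ be the head dimension, $T$ the number of reads and $\varphi\le1/2$ the allowed page-in rate. Without a gate, adaptivity costs $\frac14\log_2\min(T,d^2)$ bits per coordinate.

*Leakage*: a read-only store that serves the exact answer after each page-in pays this whole price, whatever its witness and private randomness, even if it may page on half of all ordinary reads.

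*Masking*: if it serves the compressed answer after a false alarm, the price disappears, provided the page-in budget applies only to non-adaptive queries and generation cannot observe the page-ins.

*Traffic*: if the budget must also hold for adaptive queries, the price is $\log_2(1/\varphi)$ for read-only stores and $\frac14\log_2(1/\varphi)$ with write-back, capped by the gate-free price.

For risk $\delta\le1/10$, the upper and lower bounds match within $\log_2\ln(T/(\delta\varphi))+O(1)$ bits per coordinate. The constants in the lower bounds are large, so these are asymptotic laws.

## 1 Introduction

Runtime certificates let a serving system check each read of a compressed cache and fall back to exact keys when the check fails [1, 2, 3]. WitCert [1] provides two kinds. Its deterministic tier uses Cauchy–Schwarz, so it holds for every query but overstates a typical error by about $\sqrt d$. Its probabilistic tier uses subtractive dither and recovers most of that factor, but is proved only for queries independent of the dither.

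The restriction matters. A querier who knows a key can read off its residual with $d$ coordinate queries and then query along it. The authors of [1] leave free-running soundness open and suggest giving the certificate randomness that generation does not use. They also ask whether a small witness can beat their norm witness.

Both questions turn on what the system serves after an alarm. Suppose a witness is built from a private seed. The seed decides which harmless reads raise false alarms. If each alarm replaces the compressed answer by the exact one, the output shows where the alarms occurred, and the seed has entered generation. We prove that no read-only design avoids the consequences, and we find the cost of each way around them.

**Terminology.** A fallback is *exact* if a paged read returns the exact answer, and *free* if it may return any accurate answer. A store is *read-only* if its compressed record never changes. It has *write-back* if a page-in may replace the record by another of the same size. A page-in budget is *benign* if it is required only for query sequences fixed in advance, and *strict* if it is required for adaptive ones too. Accuracy is always required for adaptive queries.

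These three choices give eight designs. Put
$$\Pi_0=\tfrac14\log_2\min(T,d^2).$$

**Table 1.** The price $\Pi$ of adaptivity in bits per key coordinate, in the model and with the slack of Theorem 2.

| Store | Fallback | Benign budget | Strict budget |
|---|---|---|---|
| read-only | exact | $\Pi_0$ | $\Pi_0$ |
| read-only | free | $0$ | $\min\{\Pi_0,\ \log_2(1/\varphi)\}$ |
| write-back | exact or free | $0$ | $\min\{\Pi_0,\ \frac14\log_2(1/\varphi)\}$ |

Contributions: (1) a masked gate that makes a private witness sound in free-running decoding, for any network and any quantizer that reconstructs every key (Sec. 3); (2) the classification in Table 1 (Sec. 4); (3) an attack that works against readers that may abstain, and even against readers that occasionally consult the exact key in secret (Sec. 5); (4) an asymptotic answer to the witness question, negative for read-only exact fallback and positive under masking (Sec. 6.1). The main technical result is (3).

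## 2 Related Work

**Certified compression.** Calver [2], WitCert's deterministic tier [1] and KeyWi [3] bound the error for every query. Xie and Alanwar [4] obtain eviction certificates by randomizing the eviction. Our model follows the packed serving path of [1], where the pool stays quantized and the gate can fire on every read.

**Adaptive attacks.** Hardt and Woodruff [5] break linear norm sketches with polynomially many queries. Ahmadian, Cohen and Stemmer [6], and then Cohen and Stemmer [7], give attacks of quadratic size. Those two papers allow stateful responders, which we do not, but require linear sketches. Cherapanamjeri and Nelson [8] give an encoding lower bound for unlimited adaptive distance queries. In these models the responder must answer from the sketch. Our encoder is arbitrary, and our reader can use the exact data on reads of its choice.

Summing Gaussian probes with response-dependent signs is a familiar attack step, used for example in [6]. Our heat-flow potential is modelled on the Föllmer drift [9]. The new ingredient is a dimension-free information bound for the resulting walk, valid however the responses depend on the key.

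**Robustification.** Adding noise to answers gives a $\sqrt T$ overhead in variance or sketch size [10, 11, 12]. Replacing a sketch once it has been exposed is sketch switching [13]. Randomly shifted rounding hides estimation noise [14, 15]. Our constructions adapt these ideas. That a refusal can itself leak information is the starting point of simulatable auditing [16].

## 3 A Fallback that Leaks, and a Replacement that Does Not

**Setup and notation.** In one read of one head, let $p$ and $\tilde p$ be the attention distributions under the exact keys $k_i$ and their reconstructions $\hat k_i$. Write $r_i=\hat k_i-k_i$ and $\varepsilon_i=\langle q,r_i\rangle/\sqrt d$. Norms are Euclidean and arithmetic is real. Theorem 1 of [1] states that if $|\varepsilon_i|\le c_i$ for all $i$, then
$$\mathrm{TV}(p,\tilde p)\le\tfrac12\Big[\Big(\sum_i\tilde p_ie^{c_i}\Big)^2-1\Big].\tag{1}$$

**The witness.** We use the sign sketch of QJL [17]. A private seed supplies standard Gaussian vectors $g_1,\dots,g_W$. For each residual, store its norm and the $W$ signs of $\langle g_j,r_i\rangle$. Let $N$ bound the number of (read, key) pairs in a request, over all layers and heads. Set
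$$\hat\varepsilon_i=\sqrt{\frac{\pi}{2d}}\,\frac{\|r_i\|}{W}\sum_j\operatorname{sign}\langle g_j,r_i\rangle\,\langle g_j,q\rangle,\qquad u_i=\|q\|\|r_i\|\sqrt{\frac{\pi\ln(2N/\delta)}{Wd}},$$
and $c_i=|\hat\varepsilon_i|+u_i$.

**The masked gate.** If the right side of (1) is at most $\tau$, serve $\tilde p$. Otherwise page in the exact keys and compute the true TV. If it is at most $\tau$, *still serve $\tilde p$*. If it exceeds $\tau$, serve $p$.

For comparison, the *ideal run* serves $\tilde p$ whenever the true TV is at most $\tau$, and serves $p$ otherwise.

**Theorem 1 (Masking).** Take any network, decoding rule and key quantizer that have no access to the private seed, the witnesses or the page-in events. With probability at least $1-\delta$, the masked run and the ideal run serve the same distribution at every read, and
$$|\varepsilon_i|\le c_i\le|\varepsilon_i|+2u_i$$
throughout. In particular, every served distribution is within TV $\tau$ of exact attention for that read.

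*Proof.* Fix $q$ and $r\ne0$. Let $q_\parallel$ be the coordinate of $q$ along $r$, and $q_\perp$ the orthogonal part. Each summand of $\hat\varepsilon$ has the law of $q_\parallel|G_1|+\|q_\perp\|G_2$, for independent standard normals $G_1,G_2$. Its mean is $\sqrt{2/\pi}\,q_\parallel$, and by Gaussian concentration it has variance proxy $\|q\|^2$. Hence $\Pr(|\hat\varepsilon-\varepsilon|>u)\le\delta/N$.

Give both runs the same coins. The ideal run does not use the private seed, so conditioning on it fixes all its queries and residuals. With probability at least $1-\delta$, all its estimates are therefore accurate.

On that event, suppose the runs agree before some read. They then have the same query and keys, and (1) is valid. If the gate passes, the true TV is at most $\tau$ and both serve $\tilde p$. If it fires, the masked run applies the ideal rule directly. Induction completes the proof. ∎

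With exact fallback this induction fails at the first false alarm. Theorem 2 shows that the failure belongs to the design and not to the proof.

## 4 The Eight Designs: a Classification and its Constructions

### 4.1 Model and main theorem

Keys and queries have norm at most $\sqrt d$, and the logit is $z=\langle q,k\rangle/\sqrt d$. A *gated store* for one key has two parts:

- a hidden seed $\omega$, independent of the key and free of charge;
- a record of $B=bd$ bits, computed arbitrarily from the key and seed. It includes all scales and witnesses.

On each read, the reader sees only the seed, the record, the query and fresh coins. It either answers or pages. If it pages, it sees $k$ and then answers. Its computation is unrestricted.

A querier knows $k$ and chooses $T$ queries, each after seeing the earlier answers. The store is *sound* if, for every key and querier, all answers $a$ satisfy $|a-z|\le\tau$ with probability at least $1-\delta$. The budget $\varphi$ bounds the expected fraction of paged reads, for every key.

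**Theorem 2 (Price of adaptivity).** Let $0<\tau\le1/5$, $0<\delta\le1/10$ and $0<\varphi\le1/2$, and put $L=3\ln(T/(\delta\varphi))$. For each design in Table 1, the least rate $b$ of a sound gated store satisfies
$$\log_2\frac1\tau+\Pi-C\ \le\ b\ \le\ \log_2\frac1\tau+\Pi+\log_2L+C,$$
where $C$ is an absolute constant. The lower bounds hold even if accuracy only means TV at most $\tau$ in a two-token cache whose other key is known to be zero.

The upper bounds compose over a network. Give each key its own seed, and regard the rest of the network as its querier. A union bound over keys and inequality (1) then give a request-level guarantee.

We prove the upper bounds here and the lower bounds in Sec. 5.

### 4.2 Dithered constructions

Subtractive dither with step $s\le1$ gives $\hat k=s(\operatorname{round}(k/s+\xi)-\xi)$, with $\xi$ uniform on $[-\frac12,\frac12)^d$. The residual has independent uniform coordinates on $[-s/2,s/2]$, each with variance proxy $s^2/12$ [1]. So for a query independent of $\xi$, the estimate $\hat z=\langle q,\hat k\rangle/\sqrt d$ satisfies
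$$\Pr(|\hat z-z|>s\sqrt L)\le2e^{-L}.\tag{2}$$
The index is an integer point of norm at most $2\sqrt d/s$. By volume, it takes $\log_2(1/s)+O(1)$ bits per coordinate.

The step $s=\tau/\sqrt d$ is accurate for every query by Cauchy–Schwarz, with no page-ins. This proves all the upper bounds when $L>d$, so assume $L\le d$. A counter up to $T$ then costs $O(1)$ bits per coordinate. Every union bound below is covered by $T^2e^{-L}\le\delta\varphi/400$.

**Read-only, free fallback, benign budget.** Set $u=s\sqrt L=\tau/3$. Quantize the residual a second time with step $s$ and an independent dither, at a cost of $O(1)$ bits per coordinate. Let $\hat\varepsilon$ be the resulting estimate of $\hat z-z$. Serve $\hat z$ if $|\hat\varepsilon|\le2u$. Otherwise page, and serve $\hat z$ if it is accurate and $z$ if it is not.

The proof of Theorem 1 gives soundness, with (2) applied to the second dither. A fixed query pages with probability at most $4e^{-L}$.

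**Write-back, exact fallback, benign budget.** Use the same gate. On a page-in, serve $z$ and redo the second quantization with a fresh block of the seed, recording the block's index.

For each witness, condition on the run before its creation and consider the continuation that always serves $\hat z$. Its queries are independent of that witness's dither. They agree with the real queries up to the next page-in. A union bound over $T$ witnesses and $T$ reads gives soundness. A fixed sequence causes any page-in at all with probability at most $4Te^{-L}$.

**Read-only, free fallback, strict budget.** Set $u=s\sqrt L=\varphi\tau/2$. For each read, draw a fresh uniformly shifted grid of spacing $\tau$. If all of $[\hat z-u,\hat z+u]$ rounds to one grid point, serve that point. Otherwise page and serve the rounding of $z$.

Every read pages with probability $2u/\tau=\varphi$, whatever the history. The run that always serves the rounding of $z$ is independent of the dither. By (2) and the induction of Theorem 1, the real run equals it with probability at least $1-\delta$. The rate is $\log_2(\sqrt L/(\varphi\tau))+O(1)$.

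### 4.3 Noisy constructions

**Lemma 1 (Noisy reads).** Let $r\sim N(0,s^2I)$ and $\gamma=sm^{1/4}$. A querier adaptively chooses $e_1,\dots,e_m$ of norm at most 1 and sees $Y_t=\langle e_t,r\rangle+\gamma G_t$, with fresh standard normals $G_t$. For each $t$,
$$\Pr(|Y_t|>5\gamma\sqrt L)\le6e^{-L}.$$

*Proof.* Fix the querier's coins. After $t$ reads, the posterior of $r$ is Gaussian with covariance at most $s^2I$. Its mean $\mu_t$ satisfies the normal equation
$$\mu_t=\frac{s^2}{\gamma^2}\sum_{i\le t}e_i(Y_i-\langle e_i,\mu_t\rangle)=\frac{s^2}{\gamma}\,\mathbb E[S_t\mid Y_{\le t}],\qquad S_t=\sum_{i\le t}e_iG_i.$$
For $a>2$ and $\|e\|\le1$, a Gaussian integral gives
$$\mathbb E\exp(\|S+eG\|^2/a)\le\sqrt{\tfrac a{a-2}}\,\exp(\|S\|^2/(a-2)).$$
Iterating from $a=4m$ gives $\mathbb E\exp(\|S_t\|^2/(4m))\le\sqrt2$. By Jensen and Markov, $\|\mu_t\|\le2s^2\sqrt{mL}/\gamma=2\gamma\sqrt L$ except with probability $\sqrt2e^{-L}$.

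Now write $Y_{t+1}=\langle e_{t+1},\mu_t\rangle+\langle e_{t+1},r-\mu_t\rangle+\gamma G_{t+1}$. Each of the last two terms exceeds $\gamma\sqrt{2L}$ in magnitude with probability at most $2e^{-L}$. ∎

A Gaussian residual comes from dither with random steps [18]. Let the seed supply steps $2s\chi_c$, where the $\chi_c$ are lengths of independent standard Gaussians in $\mathbb R^3$. A uniform variable on $[-s\chi_c,s\chi_c]$ has marginal law $N(0,s^2)$.

We have $\mathbb Ee^{\chi_c^2/4}=2^{3/2}$ and $\mathbb E\chi_c^{-1}<1$. So, except with probability $2e^{-d}\le2e^{-L}$, both $\sum\chi_c^2\le12d$ and $\prod\chi_c\ge e^{-d}$ hold. The cells meeting the key ball then lie in a ball of radius $8\sqrt d$ and have volume at least $(2s/e)^d$. Thus $\log_2(1/s)+O(1)$ bits per coordinate suffice. We count the exceptional seeds as failures.

**No gate.** Serve $\hat z+\gamma G_t$, with $m=T$ and $5\gamma\sqrt L=\tau$. Together with the step $s=\tau/\sqrt d$ above, this achieves $\Pi_0$ in every design.

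**Write-back, strict budget.** Use noisy reads, and page independently with probability $\varphi$ on each read. On a page-in, serve $z$ and requantize with a fresh seed block. Except with probability $Te^{-L}$, no record answers more than $m=\lceil L/\varphi\rceil$ reads. Applying Lemma 1 to each record gives the rate
$$\log_2(1/\tau)+\tfrac14\log_2(1/\varphi)+\tfrac34\log_2L+O(1).$$
This completes the upper bounds.

## 5 The Attack: a Low-Information Walk and a Counting Bound

The attack climbs a bounded score that rewards the reader for answering and for overestimating. Since the score is bounded, its smoothed gradient must usually be small. We show that this happens at points carrying little information about the key. We then show that, at any fixed point, few keys are consistent with both accurate answers and a small gradient.

### 5.1 The walk

Let $H:\mathbb R^d\to[0,1]$ be measurable. A *probe* at $v$ returns an independent score in $[0,1]$ with mean $H(v)$. Fix $n$, and put $x_0=0$ and $\sigma_t^2=1-t/(2n)$. In round $t=0,\dots,n-1$:

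1. Draw independent standard Gaussians $g_1,\dots,g_n$. Probe each $x_t+\sigma_tg_i$ and obtain a score $h_i$.
2. Draw independent signs $y_i\in\{\pm1\}$ with means $h_i/100$.
3. Set $x_{t+1}=x_t+Z/\sqrt{2n}$, where $Z=n^{-1/2}\sum_iy_ig_i$.

The walk uses $n^2$ probes. With $g$ standard Gaussian, define
$$F_t=\mathbb E_gH(x_t+\sigma_tg),\qquad\Psi_t=\mathbb E_g[g\,H(x_t+\sigma_tg)].$$

**Lemma 2 (Low-information ascent).** For every $H$ and every dimension:

- $\mathbb EF_t\ge F_0-n^{-2}$ for all $t\le n$;
- $\sum_{t<n}\mathbb E\|\Psi_t\|^2\le400$;
- the path has KL divergence at most $401n$ from the random walk with $N(0,I/(2n))$ increments.

*Proof.* Condition on $x_t$. Write $f(g)=H(x_t+\sigma_tg)$ and $w=\|\Psi_t\|^2\le1$. The vectors $y_ig_i$ are independent. Each has density $1+\psi$ relative to the standard Gaussian, where
$$\psi(g)=\frac{f(g)-f(-g)}{200}.$$
Let $U_s$ be the Gaussian noise operator, which multiplies Hermite level $j$ by $s^j$. The function $100\psi$ is the odd part of $f$, and its level-one weight is $w$. Hence
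$$\|U_s\psi\|_2^2\le10^{-4}(s^2w+s^6).\tag{3}$$

*An expansion.* Let $X_1,\dots,X_n,g'$ be independent standard Gaussians. For $0<\rho\le1$, put $X=\rho n^{-1/2}\sum_iX_i+\sqrt{1-\rho^2}\,g'$. Expanding the product of the densities shows that, for bounded $\Phi$,
$$\mathbb E\,\Phi(\rho Z+\sqrt{1-\rho^2}\,g')=\sum_{j=0}^nA_j,\qquad A_j=\binom nj\mathbb E\Big[\Phi(X)\prod_{i\le j}\psi(X_i)\Big].$$

Fix $j\ge1$ and set $s=\rho\sqrt{j/n}$. For $i\le j$, independently let $X_i'$ be an $s$-correlated copy of $X_i$. The vector $j^{-1/2}\sum_{i\le j}X_i'$ is standard Gaussian and has covariance $(\rho/\sqrt n)I$ with each of $X_1,\dots,X_j$. It can therefore replace $X$ in $A_j$.

Conditioning on the $X_i'$ turns the product into $\prod_iU_s\psi(X_i')$. Cauchy–Schwarz, (3) and $\binom nj\le(en/j)^j$ now give
$$|A_j|\le\|\Phi\|_2\binom nj\|U_s\psi\|_2^j\le\|\Phi\|_2\Big[10^{-3}\Big(\frac{\rho^2nw}{j}+\rho^6\Big)\Big]^{j/2}.\tag{4}$$

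*Gain.* Take $\Phi=f$ and $\rho=1/(\sigma_t\sqrt{2n})$, so that $1/2\le\rho^2n\le1$. The expansion then equals $\mathbb E[F_{t+1}\mid x_t]$, and $A_0=F_t$. Every Hermite level contributes nonnegatively to $A_1=n\langle f,U_{\rho/\sqrt n}\psi\rangle$. Keeping only level one gives $A_1\ge w/(100\sqrt2)$.

By (4), the terms with $j\ge2$ total at most $2\cdot10^{-3}(w+n^{-3})$ in magnitude. Therefore
$$\mathbb E[F_{t+1}\mid x_t]\ge F_t+w/200-n^{-3}.$$
Since $0\le F_t\le1$, summing proves the first two claims.

*Information.* Take $\rho=1$, and let $\Lambda$ be the density of $Z$ relative to the standard Gaussian. By duality, (4) and $(1+nw/j)^j\le e^{nw}$,
$$\|\Lambda\|_2\le e^{nw/2}\sum_{j\ge0}10^{-3j/2}.$$
The divergence of this step is at most $\ln\|\Lambda\|_2^2\le nw+1$. The chain rule and the second claim give the third. ∎

The lemma assumes nothing about how $H$ depends on the key. A reader that pages in secret can steer the walk, but it cannot put more than $O(n)$ nats into the path.

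### 5.2 Few keys have a small gradient

We normalize so that the true answer to a probe $v$ is $\langle v,\theta\rangle$ and the tolerance is 1. From its state $M$, the probe and fresh coins, a reader produces one of three outcomes:

- a real answer $a$;
- a visible refusal $\bot$;
- a hidden page-in $\star$.

After $\star$, the querier is shown a real number or $\bot$, drawn from an arbitrary distribution depending on $(\theta,M,v)$.

Fix $\eta=1/100$, and let
$$h(e)=1-\eta+\eta\,\min\{1,\max\{0,(e+2)/4\}\}.$$
The querier scores a displayed number $a$ as $h(a-\langle v,\theta\rangle)$, and scores $\bot$ as 0.

For the next lemma, fix $M$, $x$ and $\sigma\in[1/\sqrt2,1]$, and let $v=x+\sigma g$. The event $a\in\mathbb R$ always refers to the first outcome, an answer made without paging. Call $u\in\mathbb R^d$ *plausible* if
$$\Pr(a\in\mathbb R,\ |a-\langle v,u\rangle|\le1)\ge\eta.$$
Define the score moments of the unpaged answers by
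$$\big(F^\circ(u),\Psi^\circ(u)\big)=\mathbb E\big[(1,g)\,\mathbf 1_{a\in\mathbb R}\,h(a-\langle v,u\rangle)\big].$$
Let $\nu(g)=\Pr(\star\mid g)$. Hidden page-ins contribute to the gradient some vector in
$$V=\{\mathbb E[gJ(g)]:0\le J\le\nu\}.$$

**Lemma 3 (Counting).** Suppose $0<\kappa<\eta^3/256$ and $\mathbb E\nu\le\kappa$. The set
$$\mathcal Z=\{u\text{ plausible}:\operatorname{dist}(-\Psi^\circ(u),V)\le\kappa\}$$
is covered by at most $\exp(9/\kappa^2)$ sets of diameter at most $1500\kappa/\eta^4$.

*Proof.* Let $G=\mathbb E[(gg^\top-I)\nu(g)]$. Bessel's inequality gives $\|G\|_F^2\le2\mathbb E\nu^2\le2\kappa$. So the eigenvectors of $G$ with eigenvalue above $\kappa$ span a space $E$ of dimension at most $2/\kappa$. For a unit vector $e\perp E$ and $0\le J\le\nu$,
$$\langle e,\mathbb E[gJ]\rangle^2\le\mathbb E\nu\cdot\mathbb E[\langle e,g\rangle^2\nu]\le2\kappa^2.$$
Thus, for $u\in\mathcal Z$, the part of $\Psi^\circ(u)$ orthogonal to $E$ has norm at most $3\kappa$.

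By Bessel again, the pair consisting of $F^\circ(u)$ and the projection of $\Psi^\circ(u)$ on $E$ lies in a unit ball of dimension at most $1+2/\kappa$. Cover that ball by at most $(3/\kappa)^{1+2/\kappa}\le\exp(9/\kappa^2)$ balls of radius $\kappa$, and divide $\mathcal Z$ accordingly. Within one class, the vectors $(F^\circ,\Psi^\circ)$ differ by at most $8\kappa$.

Take distinct $u,u'$ in one class. Put $Y=\langle v,u'-u\rangle$, $\ell=(\mathbb EY^2)^{1/2}$ and
$$D=\mathbf 1_{a\in\mathbb R}\big[h(a-\langle v,u\rangle)-h(a-\langle v,u'\rangle)\big].$$
The variable $Y$ is linear in $(1,g)$, with coefficient vector of norm $\ell$. Hence $\mathbb E[DY]\le8\kappa\ell$. Since $h$ is nondecreasing, $DY\ge0$ always.

The density of $Y$ is at most $1/\ell$ on $[-\ell/4,\ell/4]$. This is immediate if its standard deviation is at least $\ell/2$. Otherwise its mean is at distance at least $0.6\ell$ from that interval, and a Gaussian density at distance $y$ from its mean is at most $1/(y\sqrt{2\pi e})$. Consequently $\Pr(|Y|<\eta\ell/4)\le\eta/2$.

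Since $u$ is plausible, with probability at least $\eta/2$ we have a real answer, $|a-\langle v,u\rangle|\le1$ and $|Y|\ge\eta\ell/4$. The slope of $h$ on $[-2,2]$ is $\eta/4$, so
$$8\kappa\ell\ \ge\ \mathbb E[DY]\ \ge\ \frac{\eta^3\ell}{32}\min\{\eta\ell/4,\,1\}.$$
The bound on $\kappa$ rules out the value 1 for the minimum. Hence $\ell\le1024\kappa/\eta^4$. Finally, $\|u-u'\|\le\sqrt2\,\ell$. ∎

### 5.3 The attack theorem

**Theorem 3 (Fail or page).** There is an absolute constant $K$ with the following property. Let $\theta$ be uniform in a ball of radius $R$. Let the fixed state $M$ consist of a seed independent of $\theta$ and an arbitrary $B$-bit record. Suppose
$$K\le n\le d,\qquad B\le d\big(\log_2(R\sqrt n)-K\big).$$
Let $\alpha$ be the probability that a standard Gaussian probe receives a real, unpaged answer. Run the walk with the score of Sec. 5.2. Let $\bar\varphi$ be its expected fraction of hidden page-ins, and let Fail be the event that some real, unpaged answer has error above 1. Then
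$$\Pr(\mathrm{Fail})+\sqrt n\,\bar\varphi\ \ge\ \alpha-\tfrac1{10}.$$

*Proof.* Conditional on $(\theta,M)$, the scores are independent probes of a fixed function $H$, so Lemma 2 applies. Choose $t$ uniformly from $\{0,\dots,n-1\}$, independently of the walk. Set $\kappa=20/\sqrt{\eta n}$, which is below $\eta^3/256$ when $K$ is large.

Given $(\theta,M,t,x_t)$, let $\nu_t$ be the probability that one probe causes a hidden page-in. Let $m_t$ be the probability that it receives a wrong unpaged answer. Four estimates hold.

1. Real answers score at least $1-\eta$, so $\mathbb EF_0\ge\alpha-\eta$. Lemma 2 then gives $\Pr(F_t\ge3\eta)\ge\mathbb EF_t-3\eta\ge\alpha-5\eta$.
2. By Lemma 2 and Markov, $\Pr(\|\Psi_t\|>\kappa)\le400/(n\kappa^2)=\eta$.
3. By Markov, $\Pr(\nu_t>\kappa)\le\bar\varphi/\kappa\le\sqrt n\,\bar\varphi$.
4. Round $t$ makes $n$ independent probes, so $\Pr(m_t>\eta)\le\Pr(\mathrm{Fail})+(1-\eta)^n\le\Pr(\mathrm{Fail})+\eta$.

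Let $\mathcal Z(M,t,x_t)$ be the set of Lemma 3 when $\nu_t\le\kappa$, and the empty set otherwise. This definition does not involve $\theta$, because the reader decides to page before seeing it. Let $\mathcal A$ be the event $\theta\in\mathcal Z(M,t,x_t)$.

Suppose $F_t\ge3\eta$ and none of the events in items 2–4 occurs. A probe then receives a correct unpaged answer with probability at least $F_t-\nu_t-m_t\ge\eta$, so $\theta$ is plausible. Also $\Psi_t-\Psi^\circ(\theta)\in V$ and $\|\Psi_t\|\le\kappa$. Thus $\mathcal A$ occurs, and
$$\Pr(\mathcal A)\ge\alpha-7\eta-\sqrt n\,\bar\varphi-\Pr(\mathrm{Fail}).\tag{5}$$

Now let $Q$ keep the joint law of $(\theta,M,t)$ but replace the path by an independent Gaussian random walk. By Lemma 3, each set $\mathcal Z$ lies in at most $e^n$ balls of radius $K_1/\sqrt n$, for an absolute constant $K_1$. A union bound over records gives
$$Q(\mathcal A)\le2^Be^n\Big(\frac{K_1}{R\sqrt n}\Big)^d\le(eK_12^{-K})^d\le e^{-402d/\eta}$$
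when $K$ is large. By Lemma 2, the real law has divergence at most $401n$ from $Q$. Data processing applied to the indicator of $\mathcal A$ gives
$$\Pr(\mathcal A)\le\frac{401n+\ln2}{\ln(1/Q(\mathcal A))}\le\eta.$$
Combining this with (5) proves the theorem. ∎

### 5.4 The lower bounds of Theorem 2

**Reduction.** Let $\mathrm{sig}$ be the logistic function. In the two-token cache, an answer $a$ has TV error $|\mathrm{sig}(a)-\mathrm{sig}(z)|\le|a-z|$. It suffices to treat this weaker notion of accuracy.

Draw $k$ uniformly from the key ball. Turn a probe $v$ into the query $q=v/200$. If that query is out of range, issue the zero query and record $\bot$. Record an answer with $|a|>1$ as $\bot$, and divide every other answer by $12\tau$. The normalized truth is then $\langle v,\theta\rangle$, where $\theta$ is uniform in the ball of radius $R=1/(2400\tau)$.

A normalized error above 1 violates the TV guarantee. Indeed, for $|a|\le1$ and $|a-z|>12\tau$, concavity gives
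$$|\mathrm{sig}(a)-\mathrm{sig}(z)|\ge\mathrm{sig}(1+12\tau)-\mathrm{sig}(1)\ge5\tau\,[\mathrm{sig}(3.4)-\mathrm{sig}(1)]>\tau.$$
Conversely, by Markov, a standard Gaussian probe is in range and has $|z|\le0.1$ with probability at least $0.99$. A TV-accurate answer then has $\mathrm{sig}(a)\in[0.275,0.725]$. This gives $|a|\le1$ and $|a-z|\le12\tau$.

So if a standard Gaussian probe pages with probability at most $1/2$, it receives a correct unpaged answer with probability at least $0.99-0.5-\delta\ge0.39$.

**The baseline, in every design.** Issue $T$ independent Gaussian probes. Some read pages with probability at most $1/2$. Let $M$ be the state before that read. Then $\theta$ is plausible, for $x=0$ and $\sigma=1$, with probability at least $0.39-\eta>1/3$.

Fix $M$, and take $j$ plausible points at mutual distance at least $4/\eta^2$. Their correctness events have probability at least $\eta$. By the Gaussian density bound, any two of these events intersect with probability at most $\eta^2/2$. If $X$ counts the events that occur, then
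$$(\mathbb EX)^2\le\mathbb EX^2\le\mathbb EX+j^2\eta^2/2\le\mathbb EX+(\mathbb EX)^2/2.$$
Thus $j\eta\le\mathbb EX\le2$. The plausible set therefore lies in $2/\eta$ balls of radius $4/\eta^2$, and
$$1/3\le2^B\,(2/\eta)\,(4/(\eta^2R))^d.$$
This proves $b\ge\log_2(1/\tau)-C$.

In each remaining case we choose $n$ and show that the storage hypothesis of Theorem 3 contradicts soundness. That yields $b\ge\log_2(1/\tau)+\frac12\log_2n-C$, which is the claimed bound. If the chosen $n$ is below $K$, then $\Pi=O(1)$ and the baseline suffices.

**Read-only, exact fallback.** Take $n=\lfloor\min(\sqrt T,d)\rfloor$. The querier records every exactly correct answer as $\bot$.

Given $M$, the key has a density, since the record is finite. By Fubini, for almost every $(\theta,M)$ and almost every in-range probe, an unpaged answer is exactly correct with probability zero. All probes have densities, so the querier identifies the page-ins almost surely. Theorem 3 applies with $\bar\varphi=0$ and $\alpha\ge0.39$. It gives a failure probability of at least $0.29>\delta$. Only the benign budget was used.

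**Read-only, free fallback, strict budget.** Take $n=\lfloor\min(\sqrt T,d,1/(400\varphi^2))\rfloor$, and treat page-ins as $\star$. Repeat the attack $\lfloor T/n^2\rfloor$ times with fresh coins. The repetitions have the same law and occupy at least half of the reads, so $\bar\varphi\le2\varphi$. Hence $\sqrt n\,\bar\varphi\le0.1$. Theorem 3 gives a failure probability of at least $0.19>\delta$.

**Write-back, strict budget.** Take $n=\lfloor\min(\sqrt T,d,(20\varphi)^{-1/2})\rfloor$, and repeat the attack as above. Some repetition contains a page-in with probability at most $2\varphi n^2\le0.1$.

Let $M$ be the state at its start. It is still a seed and a $B$-bit record. Apply Theorem 3 to the reader that freezes this state and outputs $\bot$ instead of paging. Here $\alpha\ge0.99-0.1-\delta\ge0.79$, so the frozen reader fails with probability at least $0.69$. The real and frozen runs agree until the first page-in. The real reader therefore fails with probability at least $0.59>\delta$.

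This completes the proof of Theorem 2. ∎

## 6 Analysis

### 6.1 What a small witness can achieve

Suppose a quantizer leaves a residual that is uniform in a ball of radius $r$, independently of its code. For queries of norm at most $\sqrt d$, Cauchy–Schwarz certifies logit error $r$.

**Corollary 1 (Witness bound).** Let $d\ge K$. Add a $W$-bit witness to such a quantizer, with a read-only gate and exact fallback as in Sec. 4.1. Suppose the gate passes at least half of the queries $q\sim N(0,I/200^2)$. If the store is sound for $d^2$ adaptive reads at logit tolerance $\tau$ and risk $1/10$, then
$$\tau\ge c\,2^{-W/d}\,r$$
for an absolute constant $c>0$.

*Proof.* Treat the code as part of the seed and the residual as the key. Use the reduction of Sec. 5.4, normalizing by $\tau$ and omitting the restriction $|a|\le1$. Then $R=r/(200\tau\sqrt d)$, $\alpha\ge0.49$ and $\bar\varphi=0$. Theorem 3 with $n=d$ forces $W>d(\log_2(r/(200\tau))-K)$. ∎

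In this setting, no witness of $O(d)$ bits improves on Cauchy–Schwarz by more than a constant factor. Under masking, Theorem 1 gives uncertainty $r\sqrt{\pi\ln(2N/\delta)/W}$ from one norm and $W$ signs. That is an improvement as soon as $W$ exceeds $\pi\ln(2N/\delta)$.

### 6.2 Regime statement

1. **Querier.** The attack knows the exact key. Its feedback is one sampled sign per read, and each probe is an affine function of earlier signs. It thus has the form of autoregressive decoding over two tokens. We do not claim that trained models carry it out.
2. **Visibility.** The exact-fallback lower bound uses exactness only to detect page-ins. It therefore applies to any read-only store whose page-ins the querier can observe, for example through latency. Masking addresses feedback through the served answers only.
3. **Reader.** The lower bounds concern per-key records, and count a read as paged if it touches the exact key at all. They do not cover joint encodings of many keys, or readers with a clock or a query history.
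4. **Guarantee.** Accuracy is local to each attention read and concerns keys only. It does not bound end-task quality.
5. **Scale.** The lower-bound constants give no useful number at $d=128$. We assume ideal random seeds and report no experiments.

### 6.3 Open problems

**(1) Coarse pages.** The construction with price $\log_2(1/\varphi)$ pages keys individually. What is the price when a whole block must be paged together? **(2) Clocks.** Does access to the step index change Table 1? **(3) The remaining slack.** What is the exact doubly logarithmic term for each design?

## 7 Conclusion

For per-key stores without a clock or query history, the cost of adaptive soundness is set by what happens after an alarm. With read-only storage and exact fallback, a gate saves essentially no bits over having no gate. Serving the compressed answer after false alarms restores the non-adaptive rate when only ordinary traffic is budgeted. Bounding traffic for every querier costs one bit per coordinate for each halving of the page-in rate, or a quarter bit with write-back, until the gate-free rate is reached.
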